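# COMPRESSIVE SENSING OF OVERLAPPING 2D PULSES: EXACT NOISELESS RECOVERY AND A LOW-DEGREE BARRIER TO STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $N$-pixel image of $S$ point sources, blurred by an unknown kernel on a domain $\Omega$, has about $S+|\Omega|$ degrees of freedom. We ask whether a comparable number of linear measurements permits efficient recovery when the pulses lie inside the image but overlap arbitrarily. First, we design a random matrix with $M\le 2S\ln(eN/S)+2|\Omega|+5\sqrt N$ rows, and a decoder that recovers any fixed such image from noiseless measurements with probability one. In exact arithmetic with univariate root finding, the decoder takes polynomial time whenever the kernel or the source field is an irreducible bivariate polynomial, up to a shift. Almost every kernel on a non-collinear domain has this property. A similar bound holds for sparse kernels of unknown support. Second, we show that a scheme which tolerates model mismatch and uses few measurements, of *any* design, solves a testing problem that we prove hard for low-degree polynomials. If that problem is also hard for polynomial time, then efficient stable recovery with $K$ sources and $K$ kernel coefficients can require $K^{4/3-\varepsilon}$ measurements for a known square domain, and $K^{2-\varepsilon}$ for an unknown support. Standard sparse recovery essentially matches the latter bound.

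***Index Terms***— Compressive sensing, blind deconvolution, polynomial factorization, low-degree polynomials

## 1. INTRODUCTION

Compressive Sensing (CS) aims to acquire a signal at a cost set by its degrees of freedom, and to reconstruct it in polynomial time. Both aims are met for sparse signals. An unknown blur makes them harder to reconcile. If $S$ point sources are convolved with a kernel that has $F$ nonzero coefficients, then the image has $S+F-1$ continuous parameters but up to $SF$ nonzero pixels, and standard CS pays for each of those pixels.

Hegde and Baraniuk [1] showed that about $S\log(N/S)+F$ random measurements preserve the geometry of such images when the pulses are well separated. They proposed an alternating recovery algorithm, and left its convergence and its sensitivity to model mismatch open. Their longer paper [2] states an embedding theorem for overlapping pulses, but restricts recovery to disjoint ones. This restriction matters in imaging. Once $SF>N$, as in a crowded star field, overlap is unavoidable and the image need not be sparse at all.

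In this paper, we remove the separation assumption and obtain two results.

1. *Exact recovery (Theorem 1).* For any fixed image whose pulses lie inside the field of view, $O(S\log(eN/S)+F+\sqrt N)$ designed, nonadaptive, noiseless measurements suffice when the kernel domain is known. An unknown support replaces $F$ by $F\log(eN/F)$. Decoding takes polynomial time, in exact arithmetic with root finding, if either factor is irreducible up to a shift. The locations of the sources are arbitrary. When $\sqrt N\le S+F$, which includes every crowded field, this is the order of the sampling bounds in [1, 2].

2. *A barrier to stable recovery (Theorems 2 and 3).* Under a hardness conjecture, whose low-degree version we prove, no measurement matrix admits an efficient decoder that works at this rate and tolerates model mismatch. For kernels of unknown support and $S=F$, the multiplicative cost $SF$ is then essentially optimal.

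The first result draws on algebraic methods for factoring polynomials, and depends on the image being two-dimensional. The second draws on the low-degree method from high-dimensional statistics.

Section 2 reviews earlier work and fixes the model of computation. Section 3 presents the signal model, the sampling bound and the algorithm. Section 4 establishes the barrier, and Section 5 lists what remains open.

## 2. PRELIMINARIES

Let $N=n^2$. We identify an image $(f_{lj})_{0\le l,j<n}$ with the complex polynomial $f(s,t)=\sum f_{lj}s^lt^j$. Its $l$-th *column* is $(f_{lj})_j$. Convolution of images is multiplication of polynomials, and a shift is multiplication by a monomial. All norms are Euclidean.

### 2.1. Compressive sensing and blind deconvolution

Algorithms such as CoSaMP [3] stably recover any $SF$-sparse image from $O(SF\log N)$ measurements. Existing guarantees at an additive rate make further assumptions on the signal. They place a factor in a random subspace [4], use random dictionaries and spectral flatness [5], or combine separated spikes with a random kernel subspace [6]. The short-and-sparse theory of [7] allows overlap, but it uses fully sampled data and random spikes. We know of no published polynomial-time guarantee for arbitrary overlapping supports that improves on the order $\min(N,SF)$.

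### 2.2. Factorization methods in 2D imaging

Lane and Bates [8] observed that a fully sampled 2D convolution can be undone by separating the components of its zero set. In computer algebra, these components are recognized through zero-sum relations, or trace tests [9, 10]. Chèze [11], following van Hoeij [12], finds such relations by lattice reduction. These methods start from the whole polynomial, and black-box factorization [13] likewise interpolates whole bivariate restrictions.

Our Lemma 1 is a trace test in this tradition. Lemma 2 uses the rescaling idea of Frank and Tardos [14], and is close to the integer relation algorithms of [15]. Lemma 3 combines Hensel lifting with the early termination rule of Kaltofen and Lee [16]. Our contribution is to perform the whole factorization from a short, nonadaptive list of measurements.

As is customary for Prony's method, we count exact arithmetic operations and comparisons of real numbers, and we allow univariate root finding. Algorithm 1 calls the root finder twice, on polynomials of degree less than $2n$. It does not use a floor function. The amplitudes are arbitrary complex numbers, so they cannot be packed into the digits of one measurement.

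## 3. A CS FRAMEWORK FOR OVERLAPPING 2D PULSES

### 3.1. Motivation

Overlap mixes the sources $x$ and the kernel $h$ in every pixel of $z=x*h$. Nevertheless, the curve $z=0$ is always the union of the curves $x=0$ and $h=0$. A line meets it in $O(n)$ points, which can be located from $O(n)$ measurements.

We will show that two crossing lines suffice to decide which points belong to which factor. We then expand both factors in a Taylor series around one of the lines. Each order of the expansion is a linear problem. A column with $k$ nonzeros is fully known after $2k$ orders, so these problems shrink quickly, and few measurements are needed in total.

### 3.2. Signal model

**Definition 1** *Let $1\le S,F\le N$, and let $\Omega$ be a set of pixels. The model $\mathcal M(S,\Omega)$ consists of all $n\times n$ images $z=x*h$ in which $x$ is $S$-sparse and $h$ is supported in a translate of $\Omega$. In the model $\mathcal M(S,F)$, the kernel $h$ is an arbitrary $F$-sparse image. In either case, such a pair $(x,h)$ is called admissible.*

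No separation is imposed. The convolution is linear, rather than circular as in [1], so the pulses lie inside the field of view.

**Definition 2** *For $f\ne0$, let $\omega(f)$ be the number of irreducible factors of $f$ over $\mathbb C$, counted with multiplicity and omitting the factors $s$ and $t$. Set $r(x,h)=\min(\omega(x),\omega(h))$.*

Fix any support that is not contained in a line. Its monomials define a projective map with two-dimensional image. By Bertini's theorem [17], $\omega(f)=1$ for all coefficients on that support outside a proper algebraic subset. Thus, for almost every real or complex kernel on a non-collinear domain, $r(x,h)\le1$ for *every* $x\neq0$.

### 3.3. Sampling bound

Draw independent real standard Gaussians $\alpha,\beta,b$, and put $a=\beta+\alpha b$. The lines
$$L_0:\ t=b,\qquad L:\ s=\beta+\alpha t$$
cross at $(a,b)$. For an image $f$, write $f|_L(t)=f(\beta+\alpha t,t)$, and expand
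$$f(s,be^\tau)=\sum_{i\ge0}f_i(s)\tau^i,\qquad f_i(s)=\frac1{i!}\sum_{l,j}f_{lj}\,b^jj^is^l. \tag{1}$$
We regard each $f_i$ as a vector in $\mathbb C^n$.

For $\mathcal M(S,\Omega)$, let $\nu_i$ be the number of columns of $\Omega$ with at least $i/2$ pixels. For $\mathcal M(S,F)$, let $\nu_i=\lfloor 2F/i\rfloor$. Put
$$m_i=\min\big(n,\ \lfloor 2S/i\rfloor+\nu_i\big),$$
and draw independent real Gaussian matrices $G_i$ of size $m_i\times n$. The measurement vector $y=\Phi z$ consists of the coefficients of
$$z_0,\qquad z|_L,\qquad (\partial_sz)|_L,$$
together with the vectors $G_iz_i$ for $1\le i<n$. The matrix $\Phi$ is real and does not depend on $z$.

**Theorem 1** *The number of rows of $\Phi$ satisfies*
$$M\le 2S\ln(eN/S)+2|\Omega|+5\sqrt N\qquad\text{for }\mathcal M(S,\Omega),$$
$$M\le 2S\ln(eN/S)+2F\ln(eN/F)+5\sqrt N\qquad\text{for }\mathcal M(S,F).$$
*For each fixed admissible pair $(x,h)$, with probability one, Algorithm 1 computes $z=x*h$ and an admissible factorization of $z$ from $y=\Phi z$. For $z\ne0$, it uses $(2n)^{r(x,h)}n^{O(1)}$ operations in the model of Section 2.2.*

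The proof is given in Section 3.4. Theorem 1 involves no coherence parameter or condition number. Irreducibility affects only the running time.

### 3.4. Recovery algorithm

Let $z\ne0$, and write $z=\prod_pp^{e_p}$ up to a constant, with distinct irreducible factors $p$. The following conditions hold for all $(\alpha,\beta,b)$ outside a proper algebraic subset of $\mathbb C^3$, and hence almost surely.

- **(G1)** $b\ne0$ and $z(a,b)\ne0$.
- **(G2)** Each $p(s,b)$ has degree $\deg_sp$, and $\prod_pp(s,b)$ has simple roots.
- **(G3)** Each $p|_L$ has degree equal to the total degree of $p$, and $\prod_pp|_L$ has simple roots. If $\partial_sp\not\equiv0$, then $p$ and $\partial_sp$ have no common zero on $L$.

Indeed, the relevant leading coefficients are nonzero polynomials in the parameters. So are the discriminants, since $\prod_pp$ is squarefree. Finally, $p$ and a nonzero $\partial_sp$ have only finitely many common zeros.

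**Splitting the zeros.** Denote the zeros of $z$ on $L_0$ by $P=(s_P,b)$. Denote those on $L$ by $Q$, with second coordinate $t_Q$. There are fewer than $3n$ such points, and each lies on exactly one curve $p=0$. We call the points on that curve the *class* of $p$. Every class is nonempty. The multiplicity $e_P$ or $e_Q$ of a root equals the exponent $e_p$ of its class.

From $y$, we can compute the weights
$$w_P=\frac1{s_P-a},\qquad w_Q=\frac{\rho_Q}{b-t_Q},\qquad\text{where }\ \rho_Q=\frac1{e_Q}\operatorname*{Res}_{t=t_Q}\frac{(\partial_sz)|_L}{z|_L}. \tag{2}$$

**Lemma 1** *Almost surely, an integer vector $c$ satisfies $\sum_Pc_Pw_P+\sum_Qc_Qw_Q=0$ if and only if $c$ is constant on every class.*

*Proof.* Since $\partial_sz/z=\sum_pe_p\,\partial_sp/p$, the number $\rho_Q$ is the residue of $(\partial_sp/p)|_L$, where $p$ is the factor through $Q$. By (G3), this rational function has simple poles and vanishes at infinity. Expanding in partial fractions on each line gives
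$$\sum_{Q:\,p(Q)=0}\frac{\rho_Q}{b-t_Q}=\frac{\partial_sp}{p}(a,b)=\sum_{P:\,p(P)=0}\frac1{a-s_P}.$$
Hence the weights in each class sum to zero.

For the converse, cover the real parameters outside the exceptional algebraic set by countably many complex polydiscs, with real centers, on which the points vary holomorphically. On such a polydisc, $s_P=\varphi_P(b)$ depends only on $b$, while $t_Q$ and $\rho_Q$ depend only on $(\alpha,\beta)$. The real zeros of a nonzero holomorphic function form a null set, and there are countably many vectors $c$. It therefore suffices to treat a vector $c$ for which
$$\sum_P\frac{c_P}{\beta+\alpha b-\varphi_P(b)}=\sum_Q\frac{c_Q\rho_Q}{b-t_Q} \tag{3}$$
holds identically on a polydisc.

Fix $\alpha$ and $\beta$. Continue (3) in $b$ around a loop that avoids the finitely many values where (G2) fails. The right side is rational in $b$, so it returns to itself. On the left, the roots $\varphi_P$ undergo a permutation $\pi$ that depends only on the loop. At the base point, therefore,
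$$\sum_P\frac{c_P}{\beta+\alpha b-\varphi_{\pi P}(b)}=\sum_P\frac{c_P}{\beta+\alpha b-\varphi_P(b)}$$
for an open set of $\beta$. Comparing poles in $\beta$ gives $c_{\pi P}=c_P$. These permutations act transitively on the roots of each irreducible $p$. Hence $c_P$ is constant on the points $P$ of each class.

Subtract multiples of the class indicators to make every $c_P$ zero. Comparing poles in $b$ in (3) now gives $c_Q\rho_Q=0$ for every $Q$. By (G3), $\rho_Q=0$ only if $\partial_sp\equiv0$. In that case $p$ is linear in $t$, and its class is the single point $Q$. $\square$

The weights may satisfy other relations to arbitrarily high accuracy. The next lemma finds the exact relations in a time that does not depend on this.

**Lemma 2** *Given $w\in\mathbb C^J$, one can compute in $J^{O(1)}$ operations a list of integer vectors $c_i$ with $c_i\cdot w=0$ whose integer span contains every $c\in\{0,1\}^J$ with $c\cdot w=0$.*

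*Proof.* Put $H=2^J$ and $\Gamma=JH^J$. We use two facts.

(i) Suppose an integer vector of norm at most $H$ is a combination of linearly independent vectors in $\mathbb Z^J$ of norm at most $H$. Then its coefficients have modulus at most $H^J$. This follows from Cramer's rule for volumes, since a nonzero integer Gram determinant is at least 1.

(ii) The LLL algorithm [18] finds, in polynomial time, a basis $(d_i)$ of a given integer lattice whose Gram–Schmidt vectors satisfy $\|d_j\|\le2^{(i-1)/2}\|d_i^*\|$ for $j\le i$.

We maintain a linearly independent list $(c_i)$ of integer vectors of norm at most $H$, whose integer span contains all $0/1$ relations. Start with the standard basis, and stop when all $c_i\cdot w=0$.

Otherwise, divide $w$ by the number $c_i\cdot w$ of largest modulus. The numbers $\gamma_i=\operatorname{Re}(c_i\cdot w)$ then lie in $[-1,1]$, and some $\gamma_{i_0}$ equals 1. By bisection, find integers $g_i$ with
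$$|g_i-2\Gamma^2H\gamma_i|\le1,\qquad g_{i_0}=2\Gamma^2H.$$
Consider the lattice generated by the vectors $(\Gamma c_i,g_i)$. A $0/1$ relation $\sum\lambda_ic_i$ satisfies $\sum\lambda_i\gamma_i=0$, so $|\sum\lambda_ig_i|\le\Gamma$ by (i). It therefore lifts to a lattice vector of norm at most $\Gamma\sqrt{J+1}$.

Apply (ii), and repeatedly discard the last basis vector while its Gram–Schmidt norm exceeds $\Gamma\sqrt{J+1}$. A lattice vector whose last nonzero coefficient has index $i$ has norm at least $\|d_i^*\|$. Hence the retained vectors still generate all the lifts. By (ii), their norms are at most $2^{(J-1)/2}\Gamma\sqrt{J+1}\le\Gamma H$. Their first $J$ coordinates, divided by $\Gamma$, form a valid new list.

At least one vector is discarded. Otherwise, (i) would express $(\Gamma c_{i_0},g_{i_0})$ in the new basis with coefficients of modulus at most $H^J$. This would give $g_{i_0}\le JH^J\cdot\Gamma H=\Gamma^2H$, a contradiction. So there are at most $J$ rounds, each with an input of $O(J^2)$-bit integers. $\square$

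By Lemma 1, two points are in the same class exactly when their entries agree in every vector returned by Lemma 2. We can thus enumerate the divisors $q$ of $z$, normalized by $q(a,b)=1$, by choosing an exponent $0\le u_p\le e_p$ for each class. Write $u_P$ and $u_Q$ for the exponent at a point. Although $q$ itself is still unknown, we know
$$q_0(s)=\prod_P\Big(\frac{s-s_P}{a-s_P}\Big)^{u_P},\qquad q|_L(t)=\prod_Q\Big(\frac{t-t_Q}{b-t_Q}\Big)^{u_Q}. \tag{4}$$
For the cofactor $q'=z/q$, we know $q'_0=z_0/q_0$.

**Closing a column.** Consider a column $(\xi_j)_j$ of $q$ or $q'$ with exactly $k$ nonzeros. By (1), order $i$ of the expansion reveals its moment $\mu_i=\sum_j\xi_jb^jj^i$. The Cauchy–Binet formula gives
$$\det(\mu_{i+i'})_{0\le i,i'<\ell}=\sum_{|I|=\ell}\ \prod_{\substack{j,j'\in I\\ j<j'}}(j-j')^2\ \prod_{j\in I}\xi_jb^j,$$
where $I$ ranges over subsets of the support. The determinant is zero for $\ell>k$. For $\ell\le k$, it is a nonzero polynomial in $b$, because the $\ell$ largest positions give the unique term of top degree. Since $z$ has finitely many divisors up to scale, almost surely all these determinants with $\ell\le k$ are nonzero, for every column of every divisor.

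The first singular Hankel matrix therefore reveals $k$, and it is available once $\mu_0,\dots,\mu_{2k}$ are known. Its null vector is a polynomial whose roots are the $k$ occupied positions. We find them by trying $j=0,\dots,n-1$, and obtain the entries from a Vandermonde system. We then call the column *closed*. In particular, a column is still open at the start of order $i$ only if it has at least $i/2$ nonzeros.

**Lifting.** By (G2), near $\tau=0$ we have
$$q(s,be^\tau)=\lambda(\tau)\prod_P(s-\psi_P(\tau))^{u_P},\qquad q'(s,be^\tau)=\lambda'(\tau)\prod_P(s-\psi_P(\tau))^{e_P-u_P}.$$
Here $\lambda,\lambda',\psi_P$ are holomorphic, $\psi_P(0)=s_P$, and $\lambda(0),\lambda'(0)$ are known and nonzero. Primes do not denote derivatives.

Suppose their Taylor coefficients of order less than $i$ are known. Write the coefficients of order $i$ as $\lambda(0)\zeta$, $\lambda'(0)\zeta'$ and $\zeta_P$. Then
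$$
\begin{aligned}
q_i&=q_0\Big(\zeta-\sum_P\frac{u_P\zeta_P}{s-s_P}\Big)+\text{known},\\
q'_i&=q'_0\Big(\zeta'-\sum_P\frac{(e_P-u_P)\zeta_P}{s-s_P}\Big)+\text{known},\\
z_i&=z_0\Big(\zeta+\zeta'-\sum_P\frac{e_P\zeta_P}{s-s_P}\Big)+\text{known}.
\end{aligned} \tag{5}
$$
The known terms are computed by multiplying truncated power series. The true unknowns satisfy three sets of linear equations.

- **(a)** In every closed column, the entry of $q_i$ or $q'_i$ has its known value.
- **(b)** The number $q_i(a)$ has the value determined by (4). Indeed, $q|_L(be^\tau)=\sum_jq_j(\beta+\alpha be^\tau)\tau^j$, and the coefficient of $\tau^i$ on the right is $q_i(a)$ plus known terms.
- **(c)** The vector $G_iz_i$ has its measured value.

**Lemma 3** *Suppose that $q$ and $q'$ form an admissible pair in some order. Then, almost surely, the system (a)–(c) has a unique solution for every $1\le i<n$.*

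*Proof.* Let $A$, $A'$ and $Z$ be the linear parts of the three maps in (5), so that $Z=q'_0A+q_0A'$. Let $V$ be the solution space of the homogeneous equations (a) and (b). This space is determined by $q,q',\alpha,\beta,b$, and so is independent of $G_i$.

The map $Z$ is injective on $V$. Indeed, if $Z$ vanishes at a vector, then uniqueness of partial fractions gives $\zeta_P=0$ for all $P$, and $\zeta+\zeta'=0$. Equation (b) then reads $q_0(a)\zeta=0$, and $q_0(a)=1$.

It follows that $(A,A')$ is also injective on $V$. By (a), its image is supported on the open columns. There are at most $\lfloor2S/i\rfloor+\nu_i$ of these. Since also $Z(V)\subset\mathbb C^n$, we obtain $\dim Z(V)\le m_i$.

A real Gaussian matrix with $m_i$ rows is almost surely injective on a fixed complex subspace of dimension at most $m_i$, because a suitable minor is a nonzero polynomial in its entries. Hence $G_iZ$ is injective on $V$. $\square$

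---

**Algorithm 1** CS recovery of overlapping 2D pulses

---

**Inputs:** the parameters of $\Phi$, the measurements $y$, and $(S,\Omega)$ or $(S,F)$.

**Output:** $z$ and an admissible factorization.

1. If $z_0=0$, return zero.

*(split the zeros)*

2. Find the roots of $z_0$ and $z|_L$, and compute the weights (2).
3. Find the classes using Lemma 2.

*(lift the factors)*

**for** each divisor $q$, in order of increasing $\sum_pu_p$, **do**

4. Form (4) and $q'_0$. Close the zero columns.
5. For $i=1,\dots,n-1$, solve (a)–(c) and close every column that can be closed. If a solution is not unique, pass to the next divisor.
6. Recover the remaining columns from their $n$ moments, by a Vandermonde system.
7. If $q,q'$ are admissible in some order, **return** them and $z=qq'$.

**end for**

---

*Proof of Theorem 1.* The three line restrictions have at most $5n$ coefficients in total. Moreover, $\sum_{i\ge1}\nu_i=2|\Omega|$ in the first model, and
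$$\sum_{i=1}^{n-1}\min(n,2S/i)\le\int_0^n\min(n,2S/u)\,du\le2S\ln(eN/S).$$
The same estimate holds with $F$ in place of $S$. This proves both bounds on $M$.

Almost surely, (G1) makes Step 1 correct, and Lemmas 1 and 2 make Step 3 correct. Every candidate is then a true divisor of $z$. Its Taylor coefficients satisfy (a)–(c), and its columns are closed correctly. By induction on $i$, any candidate that reaches Step 7 has been computed exactly.

Take whichever of $x,h$ has the smaller value of $\omega$, and move its monomial factors to the other. This gives an admissible candidate with $\sum_pu_p=r(x,h)$. By Lemma 3, it reaches Step 7. There are at most $2n-2$ classes, so at most $(2n)^{r(x,h)}$ candidates are examined. Each costs $n^{O(1)}$ operations. $\square$

For a compact kernel in a very large image, the dependence of $M$ on $N$ can be removed.

**Corollary 1** *Let $\Omega$ be a $d\times d$ square, and let $0<\delta<1$. There is a random matrix with*
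$$M=O\big(S\log(2S)+|\Omega|+S\sqrt{|\Omega|}/\delta\big)$$
*rows from whose noiseless measurements each fixed $x*h\in\mathcal M(S,\Omega)$ with $\omega(h)=1$ is recovered, in polynomially many operations, with probability at least $1-\delta$.*

*Proof.* Put $n'=\lceil2Sd/\delta\rceil$. If $n'\ge n$, apply Theorem 1. Otherwise, cut the plane into $n'\times n'$ tiles with a uniformly random offset, and add the tiles with independent Gaussian weights. With probability at least $1-2Sd/n'\ge1-\delta$, no pulse is cut. For $x\neq0$, the sum is then $\tilde x*h$, where $\tilde x$ is $S$-sparse and almost surely nonzero.

Measure this smaller image as in Theorem 1, and attempt to lift each of its irreducible divisors. The resulting list contains $h$ up to scale and shift.

Also measure $z(\rho_1^k,\rho_2^k)$ for $1\le k\le2S$, with independent Gaussian $\rho_1,\rho_2$. For each listed $q$, divide these values by $q(\rho_1^k,\rho_2^k)$, which is almost surely nonzero. Apply Prony's method, using the $N$ distinct possible nodes $\rho_1^l\rho_2^j$. The correct $q$ yields the $S$-sparse image $z/q$. One further independent Gaussian measurement almost surely rejects every wrong product, and also detects $z=0$. $\square$

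## 4. LIMITS OF STABLE RECOVERY

Algorithm 1 relies on exact data. We now ask whether some other matrix and decoder could be robust at a similar rate. Apart from the model parameters, the notation in this section is independent of Section 3.

**Definition 3** *A scheme is a random matrix $\Phi\in\mathbb C^{M\times N}$, with any distribution, together with a decoder $\mathbb D$ that knows $\Phi$. It is $C$-stable on a model if, for every $z$ in the model and every $e\in\mathbb C^N$,*
$$\Pr\big[\|\mathbb D(\Phi(z+e))-z\|\le C\|e\|\big]\ge0.9.$$

A decoder distinguishes the signals that it can compress from signals that cannot be compressed. This principle is familiar from computational entropy [19]. To apply it, we construct an incompressible distribution that imitates a field of pulses. The construction uses moment matching, as in [20].

### 4.1. A testing problem

Fix $0<\eta<1$, and put $A=\lceil4/\eta\rceil$. We work on the torus $\mathbb Z_p^2$, which has $W=p^2$ pixels and circular convolution $\circledast$. Choose a density $0<\theta\le1/2$ and a number of channels $B\ge1$ such that $k=\theta W$ satisfies
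$$BW/k^2\le W^{-\eta}. \tag{6}$$

We define two random variances. For $l=1,\dots,A$, the variable $V_1$ equals $l/\theta$ with probability $\theta/A$, and otherwise it equals $0$. The variable $V_0$ equals $l/\theta$ with probability $\theta\pi_l$, and otherwise it equals $\sigma^2$. Their first $A$ moments agree exactly when
$$\sum_{l=1}^A\pi_l\big(l^d-\theta^d\sigma^{2d}\big)=\frac1A\sum_{l=1}^Al^d-\theta^{d-1}\sigma^{2d},\qquad d=1,\dots,A.$$
At $\sigma=0$, this is an invertible Vandermonde system with solution $\pi_l=1/A$. By continuity, uniformly in $\theta$, there is a constant $\sigma=\sigma(\eta)\in(0,1)$ for which the solution satisfies $0\le\pi_l\le2/A$. We fix this $\sigma$ and these weights.

Under the hypothesis $\mathsf H_i$, for $i\in\{0,1\}$, the images $x_1,\dots,x_B$ have independent entries distributed as $\sqrt{V_i}$ times an independent standard complex Gaussian. We observe
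$$v_j=u\circledast x_j+\varsigma g_j,\qquad j=1,\dots,B. \tag{7}$$
Here $g_j$ is standard complex white noise, and $\varsigma\in(0,1]$ is a constant. The unknown filter $u$ multiplies each frequency $\omega$ by an independent uniform phase $U_\omega$. The sources are sparse under $\mathsf H_1$. Under $\mathsf H_0$, they contain a dense Gaussian background of variance $\sigma^2$.

### 4.2. Low-degree bound

**Theorem 2** *Assume (6). There is a constant $c=c(\eta)>0$ such that, as $W\to\infty$, all real polynomials $f$ of degree at most $W^c$ in $(\operatorname{Re}v,\operatorname{Im}v)$ satisfy, uniformly,*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

We use a cumulant form of the comparison bound of Rush, Skerman, Wein and Yang [21], which builds on [22].

**Lemma 4** *Let $Y_0,Y_1$ be real random vectors with all moments. Suppose $Y_0=Y'+\tau G$, where $G$ is standard Gaussian and independent of $Y'$. Let $\Delta_j$ be the $j$-th cumulant tensor of $Y_1$ minus that of $Y_0$. Then every polynomial $f$ of degree at most $D$ satisfies*
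$$|\mathbb Ef(Y_1)-\mathbb Ef(Y_0)|\le\sqrt{\operatorname{Var}f(Y_0)}\ \Big[\exp\Big(\sum_{j=1}^D(\sqrt D/\tau)^j\|\Delta_j\|\Big)-1\Big].$$

*Proof.* We may assume $\mathbb Ef(Y_0)=0$. The formal moment generating function of $Y_1$ equals that of $Y_0$ times $\exp\sum_j\langle\Delta_j,\xi^{\otimes j}\rangle/j!$. Substituting $\nabla$ for $\xi$ gives the finite identity
$$\mathbb Ef(Y_1)=\mathbb E\Big[\Big(\exp\Big(\sum_j\langle\Delta_j,\nabla^j\rangle/j!\Big)f\Big)(Y_0)\Big].$$
Parseval's identity for Hermite polynomials states that
$$\mathbb Ef(y+\tau G)^2=\sum_l\frac{\tau^{2l}}{l!}\|\mathbb E\nabla^lf(y+\tau G)\|^2.$$
Average over $y=Y'$, and use Jensen's inequality and $l!\le D^l$ for $l\le D$. This yields $\|\mathbb E\nabla^lf(Y_0)\|\le(\sqrt D/\tau)^l\sqrt{\operatorname{Var}f(Y_0)}$. Now expand the exponential, and apply Cauchy–Schwarz to each term. $\square$

*Proof of Theorem 2.* Below, $C_1$ depends only on $\eta$ and may change from line to line. Convolution with $u$ is unitary. Under $\mathsf H_0$, the vector $v$ therefore contains an independent white Gaussian component of variance $\sigma^2$, and Lemma 4 applies with $\tau=\sigma/\sqrt2$.

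Let hats denote the unitary Fourier transform. The change of variables from $(\operatorname{Re}v,\operatorname{Im}v)$ to $(\hat v,\overline{\hat v})/\sqrt2$ is unitary. The added noise affects only second cumulants, and does so equally under both hypotheses. It thus suffices to bound the joint cumulants of the variables $U_\omega\hat x_j(\omega)$ and their conjugates. We give an unconjugated variable the sign $+$, and a conjugated one the sign $-$.

*Cumulants of the sources.* Under either hypothesis, a source entry $X$ is rotation invariant, and
$$\mathbb E|X|^{2d}=d!\,\mathbb EV_i^d\le3\,d!\,A^d\theta^{1-d}.$$
By the moment–cumulant formula, its cumulant with $d$ arguments of each sign has modulus at most $(C_1d)^{C_1d}\theta^{1-d}$. These cumulants agree under the two hypotheses for $d\le A$.

By independence of the entries, a joint cumulant of Fourier coefficients of the sources vanishes unless three conditions hold. Its arguments lie in one channel, they have equally many of each sign, and their signed frequencies sum to zero. With $2d$ arguments, its modulus is then at most
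$$W^{1-d}(C_1d)^{C_1d}\theta^{1-d}=(C_1d)^{C_1d}k^{1-d}. \tag{8}$$

*Averaging over the filter.* The law of total cumulance [23] states that
$$\kappa(Z_1,\dots,Z_j)=\sum_{\Pi}\kappa\big(\kappa(Z_i:i\in I\mid U):I\in\Pi\big),$$
where $\Pi$ ranges over the partitions of the arguments. In our setting, the term for $\Pi$ is the product of the source cumulants of its blocks, multiplied by $\kappa(U^I:I\in\Pi)$. Here $U^I$ is the product of the phases $U_\omega^{\pm1}$ in block $I$. It follows that $\Delta_j=0$ if $j$ is odd or $j\le2A$.

Now let $j=2m$ with $m>A$. Fix the signs and a partition into $\ell$ blocks. There are at most $(C_1m)^{C_1m}$ such choices. The phase cumulant has modulus at most $\ell^{2\ell}$. By (8), the term therefore has modulus at most $(C_1m)^{C_1m}k^{-(m-\ell)}$. A nonzero term must also satisfy the following conditions.

1. Each block has at least four arguments, so $\ell\le m/2$. Indeed, a contributing block of size two has the constant phase $U^I=1$, which annihilates the phase cumulant.
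2. Each frequency occurs equally often with each sign, by rotation invariance of $U_\omega$.
3. The blocks cannot be divided into two nonempty groups that use disjoint sets of frequencies, since the phases of the two groups would be independent.

*Counting frequencies.* By Condition 2, the $+$ arguments can be matched to $-$ arguments of equal frequency. There are $m!$ possible matchings. Each defines a directed multigraph on the $\ell$ blocks, with $m$ edges labeled by frequencies. Every vertex has equal indegree and outdegree, and the labels form a circulation with values in $\mathbb Z_p^2$. If the graph has $\gamma$ components, there are $W^{m-\ell+\gamma}$ circulations.

By Condition 3, there are $\gamma-1$ pairs of equally labeled edges that join the components in a tree. These pairs can be chosen in at most $m^{2m}$ ways. Adding a constant to all labels in one component preserves the circulation property. Hence the $\gamma-1$ equalities divide the number of circulations by exactly $W^{\gamma-1}$. In total, at most $m^{3m}W^{m-\ell+1}$ frequency assignments contribute.

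There are at most $B^\ell$ channel assignments, and $\ell\le m-\ell$. The triangle inequality and (6) now give
$$\|\Delta_{2m}\|^2\le(C_1m)^{C_1m}\max_{\ell\le m/2}W\Big(\frac{BW}{k^2}\Big)^{m-\ell}\le(C_1m)^{C_1m}W^{1-\eta m/2}.$$
Since $m>4/\eta$, the last power of $W$ is at most $W^{-\eta m/4}$. The sum in Lemma 4 is therefore at most
$$\sum_{m\ge1}\big(C_1D^{C_1}W^{-\eta/8}\big)^m.$$
This tends to zero if $D\le W^c$ and $c$ is small enough. $\square$

A bound of this kind is standard evidence of computational hardness [24]. It is not a proof of hardness, and some general forms of that inference are false [25]. We therefore state the assumption separately.

**Conjecture 1** *For fixed $\eta,\varsigma>0$ and any parameter sequence obeying (6) with $W\to\infty$, no polynomial-time test for (7) is correct with probability at least $0.8$ under both hypotheses. This holds even if the test is given polynomially many numbers that are independent of $v$.*

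### 4.3. Consequences for every measurement matrix

The following reduction is unconditional.

**Theorem 3** *Fix $C\ge1$ and $0<\varepsilon<1/3$. Consider either of the following cases:*

*(a) the model $\mathcal M(K,\Omega)$, where $\Omega$ is a square of $K$ pixels and $N=\Theta(K^{4/3-\varepsilon})$;*

*(b) the model $\mathcal M(K,K)$, where $N=\Theta(K^{2-\varepsilon})$.*

*There are constants $\eta,\varsigma,c_0>0$ and, for every large $p$, such a model with $K=W^{\Theta(1)}$ and parameters obeying (6), with the following property. Every $C$-stable scheme with $M\le c_0N$ yields a test for (7) that is correct with probability at least $0.8$ under both hypotheses. The test uses one draw of $\Phi$, one call to the decoder, and polynomially many further operations.*

*Proof.* Let $R$ be a large integer constant, chosen at the end, and set $\varsigma^2=1/R$. From $v$, we form a vector $w$ of dimension $T$, made up of $p\times p$ patches.

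In case (a), take
$$\eta=\varepsilon,\qquad k=W^{2/3},\qquad B=\lfloor W^{1/6-\eta/2}\rfloor^2,\qquad K=R^2W.$$
Put $w=(v_1,\dots,v_B)$, $T=BW$ and $u_0=u$.

In case (b), take
$$\eta=\frac{\varepsilon}{2-\varepsilon},\qquad k=\sqrt2\,W^{(1+\eta)/2},\qquad B=2,\qquad K=\lceil2R^2k\rceil.$$
Write $\tilde f(l)=\overline{f(-l)}$. Put $w=W^{-1/2}v_1\circledast\tilde v_2$, $T=W$ and $u_0=W^{-1/2}\tilde x_2$. Note that $\hat w=\hat v_1\overline{\hat v_2}$, so the phases of $u$ cancel in the noiseless part.

Condition (6) holds in both cases. Give each patch of $w$ a cell of side $(R+1)p$, and arrange the cells in a square. The resulting image has $N=(R+1)^2T$ pixels, which is of the stated order. Let $\mathcal Ew$ be the image that repeats each patch periodically on the part $[p,Rp)^2$ of its cell, and is zero elsewhere. The map $\mathcal E/(R-1)$ is an isometry. The test thresholds the residual
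$$\Lambda=\|\mathbb D(\Phi\mathcal Ew)-\mathcal Ew\|^2.$$
Set $c_0=1/(4(R+1)^2)$, so that $M\le T/4$.

*The residual under $\mathsf H_1$.* Patch $j$ equals $u_0\circledast x_j$ plus noise. Since $\mathbb E|X|^2\le A$, the total expected energy of the noise in $w$ is at most $3A\varsigma^2T$.

Let $h$ be the periodic extension of $u_0$ to $[0,Rp)^2$. Let $x$ carry $x_j$ on the corner $[0,p)^2$ of cell $j$. The numbers of nonzeros are binomial, so $z=x*h$ lies in the model with probability $1-o(1)$.

On the part $[p,Rp)^2$ of cell $j$, the image $z$ is exactly the periodic extension of $u_0\circledast x_j$. There are $4RT$ remaining pixels. At each of them, $z$ is a sum over part of one period, so its expected squared modulus is at most $\mathbb E|X|^2\,\mathbb E\|u_0\|^2\le A^2$. Hence $e=\mathcal Ew-z$ satisfies
$$\mathbb E\|e\|^2\le3A\varsigma^2(R-1)^2T+4A^2RT\le7A^2RT.$$
By Markov's inequality and $C$-stability, with probability at least $0.85-o(1)$,
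$$\Lambda\le140\,(C+1)^2A^2RT. \tag{9}$$

*The residual under $\mathsf H_0$.* We claim that, with probability $1-o(1)$ and after suitable conditioning,
$$w=w'+\tfrac12\sigma^2g,$$
where $g$ is a standard complex Gaussian on a subspace of dimension at least $T/2$, independent of $w'$.

In case (a), this follows from the white component of $v$. In case (b), condition on all of $v_2$ except its white component of variance $\sigma^2$. The Gaussian density is at most $1/(\pi\sigma^2)$, so each frequency independently satisfies $|\hat v_2(\omega)|\ge\sigma/2$ with probability at least $3/4$. With probability $1-o(1)$, at least half of the frequencies do so. Now condition on $v_2$. The white component of $v_1$ gives $\hat w$ independent Gaussian parts of variance at least $\sigma^4/4$ at those frequencies. This proves the claim.

Fix $\Phi$. The null space of $\Phi\mathcal E$ meets the subspace in dimension at least $T/4$. The projection $g'$ of $g$ onto this intersection is independent of the pair formed by $w'$ and the decoder's output. Anderson's inequality states that a centered ball has the largest Gaussian measure among its translates. Thus, for every fixed $\xi$,
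$$\Pr[\|g'-\xi\|^2\le T/8]\le\Pr[\|g'\|^2\le T/8]=o(1).$$
Projecting the residual onto the image of this intersection under $\mathcal E$ shows that, with probability $1-o(1)$,
$$\Lambda\ge(R-1)^2\sigma^4T/32. \tag{10}$$

The constants $A$ and $\sigma$ do not depend on $R$. Choose $R$ so that the bound in (10) exceeds the bound in (9), and place the threshold between them. $\square$

Under Conjecture 1, Theorem 3 says that every polynomial-time stable scheme for these models must sample at a constant fraction of the Nyquist rate. In case (b), CoSaMP is stable with $O(K^2\log N)$ Gaussian measurements, so the exponent 2 is sharp.

The contrast with Theorem 1 occurs on the same images. In both cases $\sqrt N\le K$ for large $p$. Also, with high probability, the field $x$ in the proof has Gaussian amplitudes on a non-collinear support, and so $r(x,h)\le1$. Algorithm 1 then recovers $x*h$ in polynomial time from $O(K\log N)$ noiseless measurements.

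## 5. DISCUSSION

For noiseless 2D images with an irreducible factor, separation of the pulses is unnecessary. The additive sampling rate sought in [1] is attained in polynomially many exact operations, up to an extra $5\sqrt N$ measurements. Under Conjecture 1, an efficient method that also tolerates model mismatch needs some further assumption on the signal, whatever its measurement matrix.

These results have limits. Theorem 1 uses a designed matrix, holds for each fixed image rather than for all images at once, and gives no noise guarantee. It does not cover pulses that wrap around or are cut off by the boundary. We have not removed the $\sqrt N$ term in general, and our running time is not polynomial when both $x$ and $h$ have many irreducible factors. The barrier is unconditional only for low-degree tests. Deriving Conjecture 1 from a standard assumption, and deciding whether $4/3$ is the right exponent for a known compact domain, remain open.
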